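\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\title{Optimal rates for mean reversion from stock prices and trading volume in gamma-type superpositions of Barndorff-Nielsen and Shephard models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\proof{\noindent\textbf{Proof:~}}
\def\qed{\mbox{}\hfill$\Box$\medskip}
\def\Levy{L\'evy}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\wt{\mathrm{wt}}
\def\TV{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic volatility model in which the variance is proportional to trading volume, and the volume is a sum of a known number $m\geq2$ of unobserved Ornstein-Uhlenbeck factors with separated speeds of mean reversion. Returns and total volume are recorded at $n$ points of a fixed grid. The driving \Levy{} measures differ by finite measures from those of gamma processes, whose shapes per grid step add up to $a$. Under moment conditions we prove that the minimax rate for the speeds is $n^{-1/\kappa}$, where
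$$\kappa=\min\big\{2,\ \max(ma,\,2ma-1),\ (m+1)a\big\}.$$
The bounds agree up to constants, except at two or three values of $a$, where they agree up to logarithms. One of the four regimes exists only for $m\geq4$. The estimator uses the volume alone and does not know $a$. The lower bound allows the use of returns and of all other parameters. It also shows that $n^{-1/2}$ cannot be improved for superpositions of IG-OU processes.
\end{abstract}

\subsubsection*{KEYWORDS:} Superposition of Ornstein-Uhlenbeck processes, trading intensity, minimax lower bound, non-regular estimation, hidden Markov model

\section{Introduction}

In the models of Barndorff-Nielsen and Shephard \cite{BNS}, the variance of an asset is an Ornstein-Uhlenbeck (OU) process driven by a subordinator, or a sum of several such processes. Following Lindberg \cite{Lin}, Hubalek and Posedel \cite{HP} take the variance to be a multiple of the observed trading volume. For one factor they obtain an explicit estimator which is asymptotically normal at the rate $n^{-1/2}$. Their data analysis points to several factors, and they leave the extension of their martingale estimating functions to that case open. We ask how accurately \emph{any} method can estimate the speeds of the factors from such data.

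For one factor the rate $n^{-1/2}$ is known to be improvable. The smallest ratio of consecutive observations was studied by Davis and McCormick \cite{DM} and applied to OU processes in \cite{JMV,BDY}. If the driver is a gamma process with shape $a$ per step, it converges at the rate $n^{-1/a}$. This result of Brockwell, Davis and Yang \cite{BDY} is the closest predecessor of ours. Linear programming extends the idea to autoregressions of higher order with positive innovations \cite{FR}. These methods locate the boundary of the support. A superposition comes close to that boundary so rarely that the smallest ratio loses every polynomial rate, see Remark~\ref{ratio}. For several factors there are Bayesian methods \cite{GS} and root-$n$ results for the Gaussian quasi-likelihood of state space models \cite{SS}. For superpositions with drivers of infinite activity we know of neither a faster estimator nor a lower bound.

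This paper makes three contributions. First, for drivers of gamma type we construct an estimator with the rate $n^{-1/\kappa}$ given in the abstract. Secondly, we prove the matching lower bound for the joint observation of returns and volume. Both statements carry logarithmic factors at the break points of $a\mapsto\kappa$. Thirdly, the lower bound holds for all drivers with finite moments whose \Levy{} measures dominate gamma \Levy{} measures. This settles the rate for IG-OU superpositions as well.

The exponent has a simple interpretation. A linear combination of $m+1$ consecutive volumes removes the initial values of all factors. The remaining residual is of order $h$ if all factors receive input of order $h$ during $m$ steps, which has probability of order $h^{ma}$. This suggests a pole or a cusp in its density. The exponents $ma$ and $2ma-1$ are the classical ones for locating such singularities from independent observations \cite{PR,IH}. One more quiet step makes two consecutive residuals small. That is rarer, but easier to tell apart from an accidental cancellation, and it gives the exponent $(m+1)a$. In the language of coding theory, $ma$ and $(m+1)a$ are weighted versions of the first two generalized Hamming weights \cite{Wei} of the family of all residuals. The lower bound says that nothing else in the data leads to a better rate.

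Section~\ref{model} sets up the model and the exponent. Section~\ref{upper} treats the estimator and Section~\ref{lower} the lower bound. Some values of the exponent are listed in Section~\ref{numerical}, and Section~\ref{conclusion} concludes.

\section{The model\label{model}}
\subsection{The model in continuous time}
\subsubsection{The general setting}

Let $m\geq2$. Let $L_1,\ldots,L_m$ be two-sided subordinators without drift, with \Levy{} measures $\nu_1,\ldots,\nu_m$, and let $W$ be a Brownian motion, all independent. The factors, the volume and the logarithmic price are
\begin{equation}
\tau_j(t)=\int_{-\infty}^te^{-\lambda_j(t-s)}dL_j(s),\qquad \tau(t)=\sum_{j=1}^m\tau_j(t),
\end{equation}
\begin{equation}
dX(t)=(\mu+\beta\tau(t-))dt+\sigma\sqrt{\tau(t-)}\,dW(t)+\sum_{j=1}^m\rho_j\,dL_j(t).
\end{equation}
Here $\lambda_1>\cdots>\lambda_m>0$ are the \emph{speeds}, $\sigma>0$, and $\mu,\beta,\rho_j$ are real. For $m=1$ and $L_1(t)=Z(\lambda_1t)$ this is the model of \cite{HP}. We use the width of the observation grid as the unit of time.

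Let $a_1,\ldots,a_m>0$ and $a=a_1+\cdots+a_m$. The first assumption below is used for the estimator, the second for the lower bound.

\begin{assumption}\label{A1}
For a constant $K\geq1$ and all $i\neq j$ we have $\lambda_j,a_j\in[1/K,K]$, $|\lambda_i-\lambda_j|\geq1/K$ and $\int x^4\nu_j(dx)\leq K$. The signed measure $\nu_j(dx)-a_jx^{-1}e^{-x}dx$ has total variation at most $K$.
\end{assumption}

The set of these models with given $a$ and $K$ is denoted by $\mathcal P(a,K)$.

\begin{assumption}\label{A2}
All moments of $L_j(1)$ are finite, and $\nu_j(dx)\geq a_jx^{-1}e^{-\alpha x}dx$ on $(0,\infty)$, for all $j$ and some $\alpha>0$.
\end{assumption}

\subsubsection{Gamma drivers\label{gamma}}

Let $L_j$ be a gamma process with \Levy{} density $a_jx^{-1}e^{-\alpha_jx}$, to which we may add an independent compound Poisson subordinator with all moments finite. Since $\int_0^\infty|e^{-\alpha_jx}-e^{-x}|x^{-1}dx<\infty$, both assumptions hold with the same $a_j$ if $K$ is large. This differs from the $\Gamma$-OU model, whose driver is compound Poisson and which we do not treat.

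\subsubsection{IG-OU factors\label{IG}}

If $\tau_j(0)$ is inverse Gaussian, then $\nu_j$ has a density $c\,x^{-3/2}(1+2bx)e^{-bx}$ with $b,c>0$, see \cite{BNS}. As $\sup_x\sqrt x\,e^{-(\alpha-b)x}\to0$ for $\alpha\to\infty$, Assumption~\ref{A2} holds for \emph{every} choice of the $a_j$.

\subsection{Observations on the grid}

Put $\gamma_j=e^{-\lambda_j}$, $\tau_{jk}=\tau_j(k)$ and
$$U_{jk}=\int_{k-1}^ke^{-\lambda_j(k-s)}dL_j(s),\qquad Z_{jk}=L_j(k)-L_j(k-1),\qquad Y_k=\int_{k-1}^k\tau(s)ds.$$
From now on a single index on $\tau$ denotes time, so that $\tau_k=\tau(k)$. With $X_k=X(k)-X(k-1)$ we have
\begin{equation}\label{rec}
\tau_{jk}=\gamma_j\tau_{j,k-1}+U_{jk},\qquad X_k=\mu+\beta Y_k+\sigma\sqrt{Y_k}\,W_k+\sum_j\rho_jZ_{jk},
\end{equation}
where the $W_k$ are iid standard normal and independent of the drivers. The data are $\tau_0,\ldots,\tau_n$ and $X_1,\ldots,X_n$. We write $\mathcal F_k$ for the history of the factors up to time $k$.

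For a polynomial $Q(z)=\sum_{l=0}^pq_lz^l$ define the \emph{residual} $e_k(Q)=\sum_lq_l\tau_{k+l}$. Iterating (\ref{rec}) gives
\begin{equation}\label{res}
e_k(Q)=\sum_{j}Q(\gamma_j)\tau_{jk}+\sum_j\sum_{l=1}^pb_{jl}(Q)U_{j,k+l},\qquad
\sum_{l=1}^pb_{jl}(Q)z^{l-1}=\frac{Q(z)-Q(\gamma_j)}{z-\gamma_j}.
\end{equation}
The first sum vanishes for $Q_0(z)=\prod_j(z-\gamma_j)$, and we shall estimate $Q_0$.

We use Descartes' rule of signs in the following form: the coefficients of a nonzero real Laurent polynomial with $p$ distinct positive zeros change sign at least $p$ times. In particular, at least $p+1$ of them are nonzero.

\subsection{The exponent}

For $d=1,2$ let
\begin{equation}
s_d=(m+d-1)a,\qquad\kappa_d=\max(s_d,\,2s_d-d),
\end{equation}
and put $\kappa_0=2$. Define
\begin{equation}
\kappa=\min(\kappa_0,\kappa_1,\kappa_2)=\min(2,\kappa_1,s_2).
\end{equation}
With $a_*=\max\{\frac3{2m},\frac2{m+1}\}$ this reads
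\begin{equation}\label{phases}
\renewcommand{\arraystretch}{1.3}
\kappa=\left\{\begin{array}{lll}
ma,&a\leq\frac1m,&\mbox{(I)}\\
2ma-1,&\frac1m\leq a\leq\min\{\frac1{m-1},\frac3{2m}\},&\mbox{(II)}\\
(m+1)a,&\frac1{m-1}\leq a\leq\frac2{m+1},&\mbox{(III)}\\
2,&a\geq a_*.&\mbox{(IV)}
\end{array}\right.
\end{equation}
Regime III has interior points exactly when $m\geq4$. The \emph{break points} are $1/m$, $a_*$ and, for $m\geq4$, also $1/(m-1)$. We set $\ell_n=\log n$ if $a$ is a break point and $\ell_n=1$ otherwise.

\section{The estimation procedure\label{upper}}
\subsection{The construction of the estimator}

In this section Assumption~\ref{A1} is in force, and all bounds are uniform over $\mathcal P(a,K)$. The polynomials $Q$ are monic of degree $m$, and $|Q-Q'|$ is the largest difference of corresponding coefficients.

We identify $t\in\R^d$ with the polynomial $t(z)=t_1$ if $d=1$ and $t(z)=t_1+t_2z$ if $d=2$. Let $t^\circ(z)=1$ and $t^\circ(z)=z-1$, respectively. For a bandwidth $h>0$ put
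\begin{equation}\label{stat}
T_d(Q,h)=\frac1{n-m}\sum_{k=0}^{n-m-1}\Xi_k,\qquad
\Xi_k=\frac1{(2\varepsilon)^d}\int_{t^\circ+[-\varepsilon,\varepsilon]^d}\exp\{\mathrm i\,e_k(tQ)/h\}\,dt.
\end{equation}
Explicitly, $\Xi_k=\prod_{l=1}^de^{\mathrm it^\circ_lx_l}\sin(\varepsilon x_l)/(\varepsilon x_l)$ with $x_l=e_{k+l-1}(Q)/h$. The constants $\varepsilon$ and $B$ are fixed in Proposition~\ref{peak} and depend only on $m$ and $K$. The estimator is computed as follows.

\begin{enumerate}
\item Let $\hat c$ be the sample autocovariance of the volume. Determine $Q^{(0)}$ from the Yule-Walker type equations $\sum_{l=0}^mq_l\hat c(l+i)=0$, $i=0,\ldots,m-1$.
\item Compute
$$\hat a=-\frac{1}{m\log\log n}\,\log\bigg|\frac1{n-m}\sum_{k=0}^{n-m-1}\exp\{\mathrm i\,e_k(Q^{(0)})\log n\}\bigg|.$$
Choose $d\in\{0,1,2\}$ to minimize $\kappa_d$, evaluated at $\hat a$. If $d=0$, put $\hat Q=Q^{(0)}$.
\item If $d\neq0$, let $h_p=2^{-p}n^{-1/4}$. For $p=1,2,\ldots$ let $Q^{(p)}$ maximize $|T_d(Q,h_p)|$ among the $Q$ with $q_0,\ldots,q_{m-1}\in\varepsilon h_p\mathbb Z$ and $|Q-Q^{(p-1)}|\leq(2B+1)h_p$. Stop as soon as $h_p\leq n^{-K}$, and call the last polynomial $\hat Q$.
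\item Let $\hat\lambda_1>\cdots>\hat\lambda_m$ be the negative logarithms of the zeros of $\hat Q$.
\end{enumerate}
Ties are broken by a fixed rule. If a step is undefined, we return an arbitrary value. Successive refinement over finite nets is an idea going back to Le Cam \cite{LC}. Here the nets have bounded size, so only $O(n\log n)$ terms $\Xi_k$ are evaluated.

\subsection{The rate of convergence}

\begin{lemma}\label{cf}
Write $\varphi_j(u)=\E e^{\mathrm iuU_{j1}}=e^{\psi_j(u)}$. With constants depending only on $K$,
\begin{equation}
|\varphi_j(u)|\asymp(1+|u|)^{-a_j},\qquad|u\psi_j'(u)|\leq C,\qquad|\E e^{\mathrm iu\tau_{j0}}|\leq|\varphi_j(u)|.
\end{equation}
\end{lemma}
\proof The function $\Psi_j(u)=\int(e^{\mathrm iux}-1)\nu_j(dx)$ differs from $-a_j\log(1-\mathrm iu)$ by at most $2K$. We have $\psi_j(u)=\int_0^1\Psi_j(ue^{-\lambda_js})ds$, and hence $u\psi_j'(u)=(\Psi_j(u)-\Psi_j(\gamma_ju))/\lambda_j$. This gives the first two claims. The third follows from (\ref{rec}).\qed

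\begin{lemma}\label{pilot}
We have $|Q^{(0)}-Q_0|=O_\P(n^{-1/2})$, and $\hat a\to a$ in probability.
\end{lemma}
\proof The autocovariance of the volume is $c(l)=\sum_j\eta_j\gamma_j^l$ with $\eta_j=\int x^2\nu_j(dx)/(2\lambda_j)$. The $\eta_j$ are bounded below, because $\nu_j([x,1])\geq a_je^{-1}\log(1/x)-K$. The population equations are $\sum_j\eta_j\gamma_j^iQ(\gamma_j)=0$. They are solved by $Q_0$, and their matrix $(c(i+l))_{0\leq i,l<m}$ is uniformly positive definite by Vandermonde's formula. The factors are independent stationary autoregressions with bounded fourth moments and with coefficients bounded away from one. Thus $\hat c(l)-c(l)=O_\P(n^{-1/2})$, which proves the first claim.

By Descartes' rule all $b_{jl}(Q_0)$ are nonzero. So (\ref{res}) and Lemma~\ref{cf} give
$$|\E\exp\{\mathrm i\,e_k(Q_0)\log n\}|\asymp(\log n)^{-ma}.$$
The sequence $e_k(Q_0)$ is $m$-dependent. Together with the first claim, this shows that the average in Step~2 differs from this expectation by $O_\P(n^{-1/2}\log n)$. The second claim follows.\qed

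\begin{proposition}\label{peak}
There are $\varepsilon\in(0,1/3)$, $B\geq1$ and $c>0$, depending only on $m$ and $K$, such that for $d=1,2$ and $0<h\leq1$
\begin{align}
|\E T_d(Q,h)|&\geq3ch^{s_d}&&\mbox{if }|Q-Q_0|\leq\varepsilon h,\label{near}\\
|\E T_d(Q,h)|&\leq ch^{s_d}&&\mbox{if }Bh\leq|Q-Q_0|\leq\varepsilon.\label{far}
\end{align}
Suppose moreover that $|Q-Q_0|\leq(4B+1)h\leq\varepsilon$, and that $a<1$ if $d=2$. Then
\begin{equation}\label{var}
\E|T_d(Q,h)-\E T_d(Q,h)|^2\leq\frac{Cv_d(h)}n,\qquad v_d(h)=\int_0^1\min\{1,(h/y)^{s_d}\}\,y^{d-1}dy.
\end{equation}
\end{proposition}
\proof Put $\Phi(t,Q)=\prod_j\prod_{l=1}^{m+d-1}\varphi_j(b_{jl}(tQ)/h)$. By (\ref{res}),
\begin{equation}\label{cond}
\E\big[e^{\mathrm ie_k(tQ)/h}\,\big|\,\mathcal F_k\big]=\Phi(t,Q)\exp\Big\{\frac{\mathrm i}h\sum_jt(\gamma_j)Q(\gamma_j)\tau_{jk}\Big\}.
\end{equation}
The polynomial $t^\circ(z)Q_0(z)/(z-\gamma_j)$ has $m+d-2$ distinct positive zeros. So its $m+d-1$ coefficients $b_{jl}(t^\circ Q_0)$ are nonzero, and by compactness they are bounded away from zero. For $|t-t^\circ|\leq\varepsilon$ and $|Q-Q_0|\leq\varepsilon$ it follows that $b_{jl}(tQ)=b_{jl}(t^\circ Q_0)(1+O(\varepsilon))$. Lemma~\ref{cf} now yields, uniformly in $h$,
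$$\Phi(t,Q)=\Phi(t^\circ,Q_0)(1+O(\varepsilon)),\qquad|\Phi(t^\circ,Q_0)|\asymp h^{s_d}.$$
If $|Q-Q_0|\leq\varepsilon h$, the exponential on the right of (\ref{cond}) has mean $1+O(\varepsilon)$. This proves (\ref{near}) for small $\varepsilon$.

For small $\varepsilon$ the numbers $|t(\gamma_j)|$ are bounded below. Also $\max_j|Q(\gamma_j)|\geq|Q-Q_0|/C$, because $Q-Q_0$ has degree less than $m$. By Lemma~\ref{cf} the mean of the same exponential has modulus at most $C(1+|Q-Q_0|/h)^{-1/K}$. This proves (\ref{far}) for large $B$.

We turn to (\ref{var}). The variable $|\Xi_0|^2$ is the integral of $\exp\{\mathrm ie_0(tQ)/h\}$ against a bounded density on $[-2\varepsilon,2\varepsilon]^d$. The $b_{jl}(tQ)$ are bounded linear forms in $t$. So (\ref{cond}), Lemma~\ref{cf} and polar coordinates give
$$\E|\Xi_0|^2\leq Cv_d(h)\int_{\|t\|_2=1}\prod_{j,l}|b_{jl}(tQ)|^{-a_j}\,dt.$$
For $d=1$ the last integral is a sum of two bounded terms. Let $d=2$ and fix $j$. If $t\neq0$, then $t(z)Q_0(z)/(z-\gamma_j)$ has at least $m-1$ positive zeros, so at most one of its $m+1$ coefficients vanishes. Hence the forms $t\mapsto b_{jl}(tQ_0)$, $l=1,\ldots,m+1$, are pairwise linearly independent. By compactness this holds uniformly for $|Q-Q_0|\leq\varepsilon$, if $\varepsilon$ was chosen small enough. As $a<1$, the integral of $\prod_l|b_{jl}(tQ)|^{-a}$ over the circle is bounded. H\"older's inequality with the exponents $a/a_j$ then gives $\E|\Xi_0|^2\leq Cv_d(h)$. This bounds the covariances at lags up to $m$.

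Let $k\geq m+1$. By (\ref{cond}), $\E[\Xi_k|\mathcal F_k]$ is a function of $(\tau_{jk})_j$ with Lipschitz constant at most $Ch^{s_d}|Q-Q_0|/h\leq C'h^{s_d}$. The vector $(\tau_{jk}-\gamma_j^{k-m-1}\tau_{j,m+1})_j$ is independent of $\mathcal F_{m+1}$, while $\Xi_0$ is $\mathcal F_{m+1}$-measurable and bounded by one. The covariance at lag $k$ is therefore $O(h^{s_d}e^{-k/K})$. Since $h^{s_d}\leq d\,v_d(h)$, summing over the lags proves (\ref{var}).\qed

\begin{theorem}\label{T1}
The estimator, which depends only on $m$, $K$ and the observed volumes, satisfies
\begin{equation}
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(a,K)}\P\Big[\max_j|\hat\lambda_j-\lambda_j|>x\,(\ell_n/n)^{1/\kappa}\Big]=0.
\end{equation}
\end{theorem}
\proof The zeros of $Q_0$ are separated and lie in a compact subset of $(0,1)$, so it suffices to bound $|\hat Q-Q_0|$. By Lemma~\ref{pilot} and the continuity of $\kappa_d$ in $a$, the chosen $d$ satisfies $\kappa_d=\kappa$ with probability tending to one. We may therefore fix such a $d$. The case $d=0$ is Lemma~\ref{pilot}. If $d=2$, then $s_2\leq2$ and so $a<1$.

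Call level $p\geq1$ \emph{good} if $|T_d(Q,h_p)-\E T_d(Q,h_p)|<ch_p^{s_d}$ for all $Q$ of the $p$-th grid within distance $(4B+1)h_p$ of $Q_0$. These $Q$ form a deterministic set of bounded size. We have $v_d(h)\leq Ch^{\min(s_d,d)}$, with an additional factor $\log(1/h)$ if $s_d=d$. For our $d$ this equality occurs only at a break point. Since $2s_d-\min(s_d,d)=\kappa_d$, Chebyshev's inequality shows that for large $n$ level $p$ fails to be good with probability at most $C\ell_n/(nh_p^\kappa)$.

Suppose that $|Q^{(p-1)}-Q_0|\leq Bh_{p-1}$ and that level $p$ is good. Then all candidates for $Q^{(p)}$ lie within $(4B+1)h_p$ of $Q_0$, and one of them lies within $\varepsilon h_p$. By (\ref{near}) and (\ref{far}), the maximizer satisfies $|Q^{(p)}-Q_0|\leq Bh_p$. By Lemma~\ref{pilot}, the induction starts with probability tending to one.

Given $x\geq1$, let $\bar p$ be the last level with $h_{\bar p}\geq x(\ell_n/n)^{1/\kappa}$. Since $\kappa\geq1/K$, we have $h_{\bar p}\leq2x(\ell_n/n)^{1/\kappa}$. A geometric sum shows that the levels $1,\ldots,\bar p$ are all good, except with probability $Cx^{-\kappa}$. The later levels move the polynomial by at most $(2B+1)h_{\bar p}$ in total. So $|\hat Q-Q_0|\leq(3B+1)h_{\bar p}$ with probability at least $1-Cx^{-\kappa}-o(1)$.\qed

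\section{The lower bound\label{lower}}

We now fix a model satisfying Assumption~\ref{A2}. Constants may depend on it. One speed is increased by a small $\delta\in(0,1)$, while the $\nu_j$ and all other parameters stay fixed. The order of the speeds plays no role in the proofs, so we write them for $\lambda_1$.

We write $\TV$ for the supremum of the differences of probabilities, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Pointwise,
\begin{equation}\label{hell}
(\sqrt p-\sqrt q)^2\leq\frac{(p-q)^2}{p+q}\leq2(\sqrt p-\sqrt q)^2.
\end{equation}
Revealing the factors at all times would give away too much. Instead we change the speed on a single interval in the middle of a long block, and reveal the factors only at the ends of the block.

\subsection{A block and its invisible directions}

Fix an integer $w>s_2/\min_ja_j$. Let $I=\{1,\ldots,m\}\times\{-w,\ldots,w\}$ and $o=(1,0)$. For $i=(j,k)\in I$ write $a_i=a_j$, and let $\wt(E)=\sum_{i\in E}a_i$ for $E\subset I$. Note that $\wt(I)>s_2$.

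On each interval $(k-1,k]$ with $k\in\mathbb Z\setminus\{0\}$, give the first factor an arbitrary fixed speed in $[\lambda_1,\lambda_1+\delta]$. On $(-1,0]$ give it the speed $\lambda_1+\theta$, where $0\leq\theta\leq\delta$. All bounds below are uniform in these choices. The recursion (\ref{rec}) now has coefficients $\gamma_{jk}$ with $|\gamma_{jk}-\gamma_j|\leq\delta$. Put
$$\mathbf z=(\tau_{j,-w-1})_{j\leq m},\qquad\mathbf V=(\tau_{-w},\ldots,\tau_{w-1},\tau_{1w},\ldots,\tau_{mw}),\qquad\mathbf X=(X_{-w},\ldots,X_w).$$

By Assumption~\ref{A2}, $L_j$ is the sum of a gamma process and an independent subordinator. Let $G_{jk}\sim\Gamma(a_j,\alpha)$ be the increment of the gamma process over $(k-1,k]$. It is independent of the path of increments on that interval divided by $G_{jk}$, see \cite{Fer}. Let $\omega$ consist of $\mathbf z$, these normalized paths, and the increments of the other subordinators in the block. Then $G=(G_i)_{i\in I}$ is independent of $\omega$, and their laws do not depend on $\theta$. Moreover,
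$$U_i=M_iG_i+U_i',\qquad\gamma_*\leq M_i\leq1,\qquad\gamma_*=\exp\{-1-\max_j\lambda_j\},$$
where $M_i$ and $U_i'$ are functions of $(\omega,\theta)$, smooth in $\theta$. Given $\omega$, the array $(\tau_{jk})_{(j,k)\in I}$ is an invertible affine function of $G$. Hence
\begin{equation}
\mathbf V=AG+b,
\end{equation}
where $A$ and $b$ depend on $(\omega,\theta)$ and $A$ is surjective. Moving $G$ along $\ker A$ does not change $\mathbf V$. The next lemma says that on a set of small weight, away from the ends of the block, such moves are subject to at most one constraint.

\begin{lemma}\label{moves}
For every $E\subset I$ with $\wt(E)<s_2$ there are sets $S\subset F\subset E$, not depending on $\omega,\theta,\delta$, such that $o\notin E\setminus F$, and $S$ is empty or $\wt(S)\geq s_1$. They have the following properties for small $\delta$. Put $F^\circ=F$ if $S$ is empty, and otherwise $F^\circ=F\setminus\{i_0\}$ with an arbitrary $i_0\in S$.
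\begin{enumerate}
\item[(a)] There is a linear map $\mathcal L:\R^{F^\circ}\to\ker A$ of norm at most $C$ such that $\mathcal Lx$ equals $x$ on $F^\circ$ and vanishes on $E\setminus F$.
\item[(b)] If $S$ is not empty, there is $u'\in\R^S$ with entries of both signs and $1/C\leq|u_i'|\leq C$, such that $\sum_{i\in S}u_i'(\mathcal Lx)_i=0$ for all $x$ supported in $S\setminus\{i_0\}$.
\end{enumerate}
\end{lemma}
\proof The set $E$ has fewer than $w$ elements. So there are times $-w\leq k_-<0<k_+\leq w$ at which it has none. Let $F=\{(j,k)\in E:k_-<k<k_+\}$. Consider the arrays $v=(v_{jk})$ which vanish unless $k_-\leq k<k_+$ and satisfy $\sum_jv_{jk}=0$ for all $k$. Put
$$(Dv)_{jk}=v_{jk}-\gamma_{jk}v_{j,k-1}.$$
Adding $((Dv)_i/M_i)_i$ to $G$ adds $v$ to the factors. This vector therefore lies in $\ker A$, and it vanishes on $E\setminus F$.

First let $\delta=0$. Let $\mathcal U$ be the space of arrays $u$ supported in $F$ and orthogonal to all $Dv$. Summation by parts shows that for $u\in\mathcal U$ the number $u_{jk}-\gamma_ju_{j,k+1}$ does not depend on $j$ when $k_-\leq k<k_+$. For other $k$ it is zero. With $u_j(z)=\sum_ku_{jk}z^k$ this means
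\begin{equation}\label{code}
(z-\gamma_1)u_1(z)=\cdots=(z-\gamma_m)u_m(z).
\end{equation}
If $u\neq0$, then every $u_j$ is nonzero and vanishes at the $m-1$ points $\gamma_l$, $l\neq j$. By Descartes' rule every row of $u$ has at least $m$ nonzero entries, and both signs occur.

Suppose that $\dim\mathcal U\geq2$. Then for each $j$ some nonzero $u\in\mathcal U$ vanishes at a prescribed point of the $j$-th row of $F$. So each row of $F$ has at least $m+1$ elements, which contradicts $\wt(F)<s_2$. Thus either $\mathcal U=\{0\}$, and we put $S=\emptyset$, or $\mathcal U$ is spanned by one array $u$, and we let $S$ be its support. In the second case $\wt(S)\geq ma=s_1$.

No nonzero element of $\mathcal U$ is supported in $F^\circ$. Hence $v\mapsto(Dv)|_{F^\circ}$ is onto for $\delta=0$. It remains onto for small $\delta$, and its Moore-Penrose right inverse changes by $O(\delta)$. Apply this inverse to $(M_ix_i)_{i\in F^\circ}$ to obtain $v$, and set $(\mathcal Lx)_i=(Dv)_i/M_i$. This proves (a). Orthogonality to $u$ at $\delta=0$ gives
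$$(\mathcal Lx)_{i_0}=-\sum_{i\in F^\circ}u_i'x_i,\qquad u_i'=\frac{u_iM_i}{u_{i_0}M_{i_0}}+O(\delta).$$
With $u'_{i_0}=1$ this proves (b). The constants are uniform, as there are finitely many pairs $(E,i_0)$.\qed

\subsection{The information in one block}

\begin{proposition}\label{block}
For small $\delta$, the Hellinger distance $H$ between the laws of $(\mathbf z,\mathbf V,\mathbf X)$ for $\theta=0$ and $\theta=\delta$ satisfies $H^2\leq C\delta^\kappa$ if $a$ is not a break point. At a break point, $H^2\leq C\delta^\kappa\log^4(1/\delta)$.
\end{proposition}
\proof It suffices to prove this for the larger observation $O=(\omega,\mathbf V,\mathbf X)$. Let $p_\theta$ be its density with respect to the product of the law of $\omega$ and Lebesgue measure.

\medskip\noindent\emph{Step 1: The returns.} Define the observable quantity
$$\Lambda=2+\tau_{-w-1}+1/\tau_{-w-1}+\sum_{k=-w}^w(\tau_k+|X_k|).$$
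Let $g_\theta(\mathbf X|G)$ be the Gaussian density of $\mathbf X$ given $(\omega,G)$. The variables $Y_k$ and $Z_{jk}$ are affine in $G$, with bounded gradients. No factor decays by more than the ratio $\gamma_*$ in one step. So for all positive $G$,
$$1/(C\Lambda)\leq Y_k\leq C\Lambda,\qquad0\leq Z_{jk}\leq C\Lambda.$$
Differentiating the exponential kernel gives $|\partial_\theta\tau_1(t)|\leq\tau_1(t)$ for the first factor, and hence $|\partial_\theta Y_k|\leq Y_k$. By (\ref{rec}) we conclude that
\begin{equation}\label{gauss}
|\nabla_G\log g_\theta|+|\partial_\theta\log g_\theta|\leq C\Lambda^4.
\end{equation}

\medskip\noindent\emph{Step 2: Sorting the inputs by size.} Choose a smooth $\chi\geq0$, positive exactly on $(1/2,2)$, with $\sum_{l\in\mathbb Z}\chi(2^lx)^4=1$ for $x>0$. For $t\in\{\frac12,\frac14,\ldots\}$ put $\chi_t(x)=\chi(x/t)^4$. Put $\chi_1(x)=\chi(x)^4$ for $x\leq1$ and $\chi_1(x)=1$ for $x\geq1$. Attach to each $G_i$, independently, a random \emph{label} $t_i$ which equals $t$ with probability $\chi_t(G_i)$.

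Then $\P[t_i\leq t]\leq Ct^{a_i}$ and $\P[t_i=t]\asymp t^{a_i}$. Given the labels, the $G_i$ are independent, with smooth densities $f_i$ proportional to $x^{a_i-1}e^{-\alpha x}\chi_{t_i}(x)$. Because of the fourth power in $\chi_t$,
\begin{equation}\label{fisher}
\int|f_i'/f_i|^4f_i\leq Ct_i^{-4}.
\end{equation}
The variable $\tau_{-w-1}$ is independent of the labels and is at most the stationary volume of the original model. For every integer $l\geq1$ it is at least $\gamma_*^l$ times a $\Gamma(la_1,\alpha)$ variable, so its negative moments are bounded too. Hence each moment of $\Lambda$, conditionally on the labels, is bounded uniformly in the labels and in $\theta$.

Order $I$ by increasing labels, with a fixed rule for ties. Let $E$ be the longest initial segment of weight less than $s_2$, and let $R$ be the label of the next index. Take $S$ and $F$ from Lemma~\ref{moves}. If $S$ is empty, put $r=R$. Otherwise let $i_0$ be the last index of $S$ in this order and put $r=t_{i_0}$. In both cases $r\leq R\leq1$.

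A \emph{class} $\mathcal G$ is the event that $(E,i_0,r,R)$ has a given value, with $i_0$ omitted if $S$ is empty. On $\mathcal G$, a set of weight at least $s_2$ has labels at most $R$. If $r<R$, a subset of weight at least $s_1$ has labels at most $r$. Thus
\begin{equation}\label{mass}
\P[\mathcal G]\leq C(r/R)^{s_1}R^{s_2}.
\end{equation}
Let $p_{\mathcal G,\theta}$ be the density of $\P_\theta[\mathcal G,\,O\in\cdot\,]$, so that $p_\theta=\sum_{\mathcal G}p_{\mathcal G,\theta}$.

\medskip\noindent\emph{Step 3: Each class is smooth at the scale $r$.} We claim that for every fixed $q\geq0$
\begin{equation}\label{smooth}
\int\Lambda^q\big(\sqrt{p_{\mathcal G,0}}-\sqrt{p_{\mathcal G,\delta}}\big)^2\leq C\min(1,\delta/r)^2\,\P[\mathcal G].
\end{equation}
The bound $C\,\P[\mathcal G]$ follows from the moments of $\Lambda$.

For the other bound, note that $\theta$ and $G_o$ both act on $\mathbf V$ only through $\tau_{1,0}$. Let $\mathbf e_o$ be the unit vector at $o$, and put $\xi=-\partial_\theta\tau_{1,0}/M_o$. Then $\partial_\theta\mathbf V=-\xi A\mathbf e_o$. The function $\xi$ is affine in $G$, with $|\xi|\leq C\Lambda$ and $|\nabla_G\xi|\leq C$. Put $\zeta=\mathbf e_o-\mathcal L\mathbf e_o$ if $o\in F^\circ$, and $\zeta=\mathbf e_o$ otherwise. This vector is bounded, does not depend on $G$, and satisfies $A\zeta=A\mathbf e_o$. By Lemma~\ref{moves} it vanishes on $E$, except possibly at $i_0$. Therefore $\zeta_i\neq0$ implies $t_i\geq r$.

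Fix $\omega$ and the labels, and let $f=\prod_if_i(G_i)$. For a smooth, compactly supported function $\phi(\mathbf V,\mathbf X)$ we have $\partial_\theta\phi=-\xi\,\zeta\cdot\nabla_G\phi$. We integrate by parts in $G$, in the manner of Malliavin representations of the score \cite{Go}. There are no boundary terms, since $f$ is smooth and vanishes near the boundary of the orthant. We obtain
$$\frac{d}{d\theta}\iint\phi\,g_\theta f\,d\mathbf X\,dG=\iint\phi\,\mathcal S\,g_\theta f\,d\mathbf X\,dG,$$
$$\mathcal S=\zeta\cdot\nabla_G\xi+\xi\,\zeta\cdot\nabla_G\log(fg_\theta)+\partial_\theta\log g_\theta.$$
By (\ref{gauss}), (\ref{fisher}) and the Cauchy-Schwarz inequality, $\E_\theta[\Lambda^q\mathcal S^2;\mathcal G]\leq Cr^{-2}\P[\mathcal G]$.

Integrate the last identity over $\theta$ and over the labels in $\mathcal G$. It shows that $p_{\mathcal G,\theta}$ has a version which is absolutely continuous in $\theta$, with derivative $p_{\mathcal G,\theta}\,\E_\theta[\mathcal S\,|\,O,\mathcal G]$. By the inequalities of Cauchy-Schwarz and Jensen, the left side of (\ref{smooth}) is at most
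$$\frac\delta4\int_0^\delta\E_\theta[\Lambda^q\mathcal S^2;\mathcal G]\,d\theta\leq C(\delta/r)^2\,\P[\mathcal G].$$

\medskip\noindent\emph{Step 4: Small inputs are masked by cancellations.} Let $\pi=\max(s_1-1,0)$. We claim that
\begin{equation}\label{mask}
\P_\theta[\mathcal G\,|\,O]\leq C\Lambda^{4\pi}(r/R)^\pi.
\end{equation}
Put $R'=c_0R\Lambda^{-4}$ with a small constant $c_0$. The claim is trivial unless $s_1>1$ and $r\leq R'/8$, which we now assume. In particular $S$ is not empty. On $\mathcal G$ the vector $G$ lies in
$$\mathcal B=\{G>0:\ G_i\leq2r\mbox{ for }i\in S,\ G_i\geq R/2\mbox{ for }i\notin E\}.$$
Given $O$, the law of $G$ on the polytope $\{G>0:AG+b=\mathbf V\}$ has a density proportional to
\begin{equation}\label{post}
g_\theta(\mathbf X|G)\prod_{i\in I}G_i^{a_i-1}e^{-\alpha G_i}.
\end{equation}
Slice the polytope by translates of $\mathcal L(\R^{S\setminus\{i_0\}})$. By Fubini's theorem it is enough to bound the relative mass of $\mathcal B$ in each slice. Consider a translate containing a point $G^\circ\in\mathcal B$. On it the coordinates in $E\setminus S$ are constant. By Lemma~\ref{moves}(b) it is parametrized by $G_S$, which runs through the hyperplane $u'\cdot(G_S-G_S^\circ)=0$.

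Let $\mathcal N$ be the convex part of the translate on which $G_S\in(0,R']^S$. It contains the part of $\mathcal B$ in this slice. On $\mathcal N$ we have $|G-G^\circ|\leq CR'$. For small $c_0$ this gives $|G_i-G_i^\circ|\leq G_i^\circ/2$ for $i\notin E$, so $\mathcal N$ lies in the polytope. Using also (\ref{gauss}), we see that on $\mathcal N$ the function (\ref{post}) is comparable, with uniform constants, to a fixed multiple of $\prod_{i\in S}G_i^{a_i-1}$. We estimate two integrals of this product over the hyperplane.

By scaling, its integral over $(0,2r]^S$ is at most $Cr^{\wt(S)-1}$ times the supremum of a convolution. The convolved functions are $x^{a_i-1}1_{(0,1]}(x)$, $i\in S$, dilated by the factors $u_i'$. Define $q_i$ by $1-1/q_i=a_i/\wt(S)$. Since $\wt(S)>1$, the $i$-th function is in $L^{q_i}$. Since $\sum_{i\in S}(1-1/q_i)=1$, Young's inequality bounds the convolution. This integral is thus at most $Cr^{\wt(S)-1}$.

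As $u'$ has entries of both signs, there is $x\in[c_1,1/2]^S$ with $u'\cdot x=0$, for a uniform constant $c_1>0$. The points $G_S^\circ+R'(x+y)$ with $u'\cdot y=0$ and $\max_i|y_i|\leq c_1/2$ have all their coordinates in $[c_1R'/2,R']$. So the integral over $(0,R']^S$ is at least $(R')^{\wt(S)-1}/C$.

The relative mass of $\mathcal B$ is therefore at most $C(r/R')^{\wt(S)-1}\leq C(r/R')^{s_1-1}$. This proves (\ref{mask}).

\medskip\noindent\emph{Step 5: Summation.} By (\ref{mask}), $p_{\mathcal G,0}+p_{\mathcal G,\delta}\leq C\Lambda^{4\pi}(r/R)^\pi(p_0+p_\delta)$. Combining this with (\ref{hell}), (\ref{smooth}), (\ref{mass}) and $s_1+\pi=\kappa_1$, we get
$$\int\frac{(p_{\mathcal G,0}-p_{\mathcal G,\delta})^2}{p_0+p_\delta}\leq C\min(1,\delta/r)^2\,(r/R)^{\kappa_1}R^{s_2}.$$
For each pair $(r,R)$ there are boundedly many classes. By (\ref{hell}) and Minkowski's inequality,
\begin{equation}\label{sum}
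H\leq C\sum_{r\leq R\leq1}\min(1,\delta/r)\,(r/R)^{\kappa_1/2}R^{s_2/2},
\end{equation}
where $r$ and $R$ run through the powers of $1/2$.

Let $\kappa'=\min(\kappa_1,s_2)$. The sum of $(r/R)^{\kappa_1/2}R^{s_2/2}$ over $R$ is $O(r^{\kappa'/2})$, with an additional factor $\log(2/r)$ if $\kappa_1=s_2$. If $\kappa'>2$, the sum over $r$ is $O(\delta)$ in either case. If $\kappa'<2$ and $\kappa_1\neq s_2$, it is $O(\delta^{\kappa'/2})$. In the remaining cases $a$ is a break point, and the sum is $O(\delta^{\kappa'/2}\log^2(1/\delta))$. Since $\kappa=\min(2,\kappa')$, the proposition follows.\qed

\subsection{The whole sample}

\begin{theorem}\label{T2}
Suppose Assumption~\ref{A2} holds, and fix $j\in\{1,\ldots,m\}$. Let $\P^n_\delta$ be the law of $(\tau_0,\ldots,\tau_n,X_1,\ldots,X_n)$ in the stationary model with $\lambda_j$ replaced by $\lambda_j+\delta$. For every $\eta>0$ there is $c>0$ such that, with $\delta_n=c\,(n\ell_n^4)^{-1/\kappa}$,
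\begin{equation}\label{tv}
\limsup_{n\to\infty}\TV(\P^n_0,\P^n_{\delta_n})\leq\eta.
\end{equation}
Consequently, every sequence of estimators $\tilde\lambda_n$ satisfies
\begin{equation}\label{risk}
\liminf_{n\to\infty}\max_{\delta\in\{0,\delta_n\}}\P^n_\delta\big[|\tilde\lambda_n-\lambda_j-\delta|\geq\delta_n/2\big]\geq\frac{1-\eta}2.
\end{equation}
\end{theorem}
\proof Again we write $j=1$. For $J\subset\mathbb Z$, let \emph{model $J$} give the first factor the speed $\lambda_1+\delta_n$ on the intervals $(k-1,k]$ with $k\in J$, and the speed $\lambda_1$ elsewhere. We have to compare the models $\emptyset$ and $\mathbb Z$. Put $N=2w+1$. For $p=0,\ldots,N$, let $J_p$ consist of those $k\in\{1,\ldots,n\}$ which are congruent modulo $N$ to one of $1,\ldots,p$.

To compare $J_{p-1}$ and $J_p$, cut $\mathbb Z$ into blocks of length $N$ centred at the integers congruent to $p$. Keep the blocks which meet $\{0,\ldots,n\}$. Record the initial state $\mathbf z$ of the first block, which has the same law in both models, and then $(\mathbf V,\mathbf X)$ for each block. This record determines the data.

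The conditional law of the record of a block, given the earlier records, depends only on its initial state. Within a block the two models differ at most at the centre. Under model $J_{p-1}$, the expected squared Hellinger distance of the two conditional laws is thus either zero or the quantity $H^2$ of Proposition~\ref{block}. For large $n$ the sum of these expectations is at most $Cc^\kappa$. By Lemma~\ref{chain} in the appendix, the laws of the data have distance at most $Cc^{\kappa/3}$ in total variation. Adding $N$ such bounds takes us from $J_0=\emptyset$ to $J_N=\{1,\ldots,n\}$, and $N$ does not depend on $n$.

In the models $J_N$ and $\mathbb Z$ the data have the same law given the factors at time zero. These factors are independent, and only the law of $\tau_{1,0}$ differs. For a constant speed $\lambda$ we can write $\tau_{1,0}=M(\lambda)G_o+M'(\lambda)$. Here $M>0$ and $M'$ are almost surely continuous in $\lambda$ and independent of the gamma variable $G_o$. Translations and dilations act continuously on $L^1$. By dominated convergence, the distance in this last comparison tends to zero with $\delta_n$.

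Choosing $c$ small proves (\ref{tv}). The events $|\tilde\lambda_n-\lambda_j-\delta|<\delta_n/2$ for $\delta=0$ and $\delta=\delta_n$ are disjoint, which gives (\ref{risk}).\qed

\begin{corollary}
\begin{enumerate}
\item[(a)] Let $K$ be so large that $\mathcal P(a,K)$ contains a model with gamma drivers and all small perturbations of its speeds. If $a$ is not a break point, the minimax rate in probability for each $\lambda_j$ over $\mathcal P(a,K)$ is $n^{-1/\kappa}$. At a break point it lies between $(n\log^4n)^{-1/\kappa}$ and $(n/\log n)^{-1/\kappa}$. This holds with and without the returns.
\item[(b)] For a superposition of IG-OU processes with distinct speeds, the local minimax rate in probability for each $\lambda_j$ is $n^{-1/2}$, for every fixed grid width.
\end{enumerate}
\end{corollary}
\proof Part (a) combines Theorems~\ref{T1} and~\ref{T2} with Section~\ref{gamma}. For (b), Section~\ref{IG} allows us to apply Theorem~\ref{T2} with some $a>a_*$. Changing $\lambda_j$ with $\nu_j$ fixed multiplies the cumulant function of $\tau_j(0)$ by a constant, so the alternative is again an IG-OU superposition. The rate is attained by $Q^{(0)}$, since the first part of Lemma~\ref{pilot} needs only distinct speeds, positive variances and finite fourth moments.\qed

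\begin{remark}\label{ratio}
Under Assumption~\ref{A2}, the smallest ratio of consecutive volumes does not estimate $\gamma_1=\min_j\gamma_j$ at any polynomial rate. Indeed, (\ref{rec}) gives
$$\tau_k/\tau_{k-1}-\gamma_1\geq(\gamma_2-\gamma_1)\,\tau_{2,k-1}/\tau_{k-1}.$$
As in Step~2 above, $\tau_0/\tau_{2,0}$ has moments of all orders. By Markov's inequality and a union bound, $\min_{k\leq n}\tau_k/\tau_{k-1}-\gamma_1>n^{-\eta}$ with probability tending to one, for every $\eta>0$.
\end{remark}

\section{A numerical illustration of the rates\label{numerical}}

Table~\ref{tab} evaluates (\ref{phases}). For $a=0.1$ the optimal rate falls from $n^{-5}$ with two factors to $n^{-2}$ with five. For $m=4$ and $a=0.38$ we have $\kappa_1=2.04$. The bound for the statistic $T_1$ is then no better than $n^{-1/2}$, but pairs of residuals give $n^{-1/1.9}$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||l|l|l|l|l|}
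\hline
&$a=0.1$&$a=0.22$&$a=0.3$&$a=0.38$&$a=0.6$\\
\hline
$m=2$&0.2 (I)&0.44 (I)&0.6 (I)&0.76 (I)&1.4 (II)\\
$m=3$&0.3 (I)&0.66 (I)&0.9 (I)&1.28 (II)&2 (IV)\\
$m=4$&0.4 (I)&0.88 (I)&1.4 (II)&1.9 (III)&2 (IV)\\
$m=5$&0.5 (I)&1.2 (II)&1.8 (III)&2 (IV)&2 (IV)\\
\hline
\end{tabular}
\caption{The exponent $\kappa$ of the optimal rate $n^{-1/\kappa}$, with the regime in brackets.\label{tab}}
\end{center}
\end{table}

In calendar time, gamma drivers with shapes $c_j$ per unit of time and a grid of width $\Delta$ give $a=\Delta\sum_jc_j$. So the same model passes through the regimes as the fixed grid is made coarser. The rate $n^{-1/2}$ is optimal if $\Delta\sum_jc_j>a_*$, and it is improved by a power of $n$ if $\Delta\sum_jc_j<a_*$.

\section{Conclusion and open questions\label{conclusion}}

For the multi-factor version of the model of \cite{HP} with drivers of gamma type, the optimal rate for the speeds depends only on the number of factors and on the total shape per step. It does not depend on how this shape is divided among the factors. Neither the returns nor knowledge of the driving laws improves its exponent. For IG-OU factors, the root-$n$ rate of explicit moment estimators is best possible.

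We have not determined the logarithmic factors at the break points, the limit laws, or the optimal constants. The estimator needs $m$ and a bound $K$, and its purpose is to show that the lower bound is attained. Our bound for its preliminary estimate $\hat a$ improves very slowly with $n$, and we make no claim about its performance in small samples. Finally, as in \cite{HP}, the recorded volume is treated as an exact instantaneous value. Volume aggregated over each interval, or recorded with error, is not covered.

\appendix
\section{Total variation and conditional Hellinger distances}

Bounds of the following kind belong to the theory of Hellinger processes, see \cite[Chapter~V]{JS}. We include a short proof of the version that we need.

\begin{lemma}\label{chain}
Let $\P$ and $\P'$ be laws of a sequence of random vectors $(O_0,\ldots,O_p)$ under which $O_0$ has the same distribution. Let $H_i$ be the Hellinger distance between the two conditional laws of $O_i$ given $O_0,\ldots,O_{i-1}$. If $\sum_{i=1}^p\E_\P H_i^2\leq\epsilon^3$ for some $\epsilon>0$, then $\TV(\P,\P')\leq4\epsilon$.
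\end{lemma}
\proof We may assume $\epsilon<1$. Let $D_i$ be the density of the absolutely continuous part of the $i$-th conditional law under $\P'$ with respect to that under $\P$. Put $N_i=(D_1\cdots D_i)^{1/2}$ and $N_0=1$. Under $\P$, given the past, $N_i$ has mean $N_{i-1}(1-H_i^2/2)$ and $N_i^2$ has mean at most $N_{i-1}^2$. Hence
$$\E\big[(1-N_i)^2\,\big|\,O_0,\ldots,O_{i-1}\big]\leq(1-N_{i-1})^2+N_{i-1}H_i^2.$$
Let $T$ be the first $i$ with $|1-N_i|>\epsilon$. On $\{T\geq i\}$ we have $N_{i-1}\leq2$. So $\E(1-N_{T\wedge p})^2\leq2\epsilon^3$, and therefore $\P[T\leq p]\leq2\epsilon$. Finally,
$$\TV(\P,\P')=\E(1-N_p^2)_+\leq\P[T\leq p]+2\epsilon\leq4\epsilon.$$
\qed

\end{document}
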